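# The Last Iterate of Private Softmax Regression Can Leak as Much as the Whole Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy gradient descent on a smooth convex loss stops losing privacy after a burn-in period, provided that only the last iterate is released and the weights are confined by a bounded domain or by weight decay. Altschuler and Talwar (2022) asked whether this guarantee can be extended to per-example gradient clipping beyond single-output generalized linear models. We show that it fails already for softmax regression with three classes. For every fixed number of classes $K\ge3$, we construct two datasets of size $n$, differing in one example, whose last iterates are asymptotically as distinguishable as the composition bound allows, including its constant. This holds for up to $n^{2-\epsilon}$ full-batch iterations, on a bounded domain and with weight decay up to $n^{-\epsilon}$. The loss is the ordinary cross-entropy, the features lie in the unit ball of dimension $O(\log n)$, and the same datasets work for all step sizes at most one. The threshold of three classes and the exponent 2 are both sharp. Changing the clipping factor by at most $\sqrt2$ restores the guarantee for every number of classes.

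## 1 Introduction

The standard way to train a model privately is to clip each example's gradient, average the results, and add Gaussian noise (Abadi et al., 2016). Privacy is then computed by composition, which charges for every iterate as if it were published. Usually only the last one is.

For smooth convex losses without clipping, this makes a large difference. The privacy loss of the last iterate stops growing after about $n/\eta$ steps on a domain of constant radius, where $\eta$ is the step size (Altschuler and Talwar, 2022). With weight decay $\lambda$, it stops after about $1/(\eta\lambda)$ steps (Chourasia et al., 2021). We call this the *privacy plateau*.

Altschuler and Talwar point out that these results cover clipping for generalized linear models with one output. They ask whether the gap for other losses can be remedied. The first case of practical interest is softmax regression, the problem solved when a private linear classifier is trained on pretrained features. Since the loss is fixed, a counterexample must be built from training data alone.

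Our contributions are the following.

- **Composition is tight with three or more classes:** A single number computed from the last iterate reproduces the Gaussian experiment behind the composition bound (Th. 5.1). In the stated parameter range, no worst-case analysis can improve on composition by even a constant factor.
- **The thresholds are sharp:** With two classes the usual plateau holds. With more classes, a plateau appears after $O(n^2)$ steps when the radius and step size are constant (Prop. 4.1).
- **A mechanism:** A clipped example ignores the logit of its own label, but pushes on it with a strength set by the other logits. We use this to make the weights run a binary counter of the noisy gradient sum.
- **A remedy:** Clipping by a simple upper bound on the gradient norm preserves convexity and restores the plateau (Prop. 4.1).

## 2 Related work

Feldman et al. (2018) introduced privacy amplification by iteration. Plateaus were proved for strongly convex losses by Chourasia et al. (2021) and Ye and Shokri (2022), and for convex losses by Altschuler and Talwar (2022). Bok et al. (2024) sharpened these bounds. The matching lower bound of Altschuler and Talwar stops growing after order $n/\eta$ steps. Ours continues to nearly $n^2$ steps.

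Song et al. (2021) showed that clipping a single-output convex generalized linear model amounts to changing its loss to another convex loss. They also showed that clipped softmax gradients do not form a gradient field. That blocks the existing privacy proofs, but does not say whether their conclusion is false.

Asoodeh and Diaz (2023) and Chien and Li (2025) give convergent bounds that allow active clipping and do not use convexity. Their full-batch plateaus are much higher than the convex ones. Annamalai (2024) and Cebere et al. (2025) obtain large last-iterate leakage from specially designed non-convex losses or gradient sequences. We use a fixed convex loss, in a regime where the unclipped algorithm provably forgets.

Francazi et al. (2023) quantified how normalizing a per-class gradient attenuates its component in one direction by an amount that depends on its orthogonal part. An attenuation of this kind, Eq. (3), is the coupling in our construction. The counter is a chain of regenerative frequency dividers (Miller, 1939). Lemma C.1 uses a duality argument familiar from approximation by ridge functions (Pinkus, 1999).

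## 3 Structure of the article

Sec. 4 defines the algorithm and gives the upper bounds. Sec. 5 explains what changes with three classes and states the lower bound informally. App. A collects notation, and App. B proves the upper bounds. App. C constructs the datasets. App. D states and proves the formal lower bound. App. E lists limitations.

## 4 Privacy Guarantees with a Plateau

### 4.1 Setting

An example is a pair $(a,y)$ with $a\in\mathbb R^d$, $\|a\|\le1$ and $y\in\{1,\dots,K\}$. Its loss is $\ell(W;a,y)=-\log\pi_y$, where $\pi=\operatorname{softmax}(Wa)$.

Adding a constant to all logits has no effect, so we work in $\mathcal W=\{W\in\mathbb R^{K\times d}:\mathbf 1^\top W=0\}$ with the Frobenius norm. From a public initialization $W_0$, the algorithm runs

$$
W_{t+1}=\operatorname{Proj}_R\big[(1-\eta\lambda)W_t-\eta V(W_t)+\eta\sigma Z_t\big],\qquad
V(W)=\frac1n\sum_{i=1}^n\operatorname{clip}_C\nabla\ell(W;a_i,y_i),
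\tag{1}
$$

and releases $W_T$. Here $\operatorname{clip}_C(G)=G\min\{1,C/\|G\|\}$, the $Z_t$ are independent standard Gaussians on $\mathcal W$, and $\operatorname{Proj}_R$ projects onto the ball of radius $R$. Throughout,

$$0<\eta\le1,\qquad 0\le\lambda\le\tfrac12,\qquad 0<C\le1\le R\le\infty .$$

Two datasets are *adjacent* if they differ in one example. We write $D_\alpha$ for the Rényi divergence of order $\alpha\ge1$ between their last iterates. Composition gives

$$
D_\alpha\le\frac{\alpha\mu^2}{2},\qquad \mu:=\frac{2C\sqrt T}{n\sigma}.
\tag{2}
$$

More precisely, the two trajectories are at least as hard to distinguish as $\mathcal N(\mu/2,1)$ and $\mathcal N(-\mu/2,1)$ (Mironov, 2017; Dong et al., 2022).

### 4.2 Clipping that preserves convexity

Let $s_y(z)=\log\sum_{j\ne y}e^{z_j}-z_y$. Its gradient is $q-e_y$, where $q$ is the softmax over the wrong classes and $q_y=0$. We have

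$$\ell=\log\big(1+e^{s_y(Wa)}\big),\qquad \nabla\ell=(1-\pi_y)(q-e_y)a^\top .$$

Define *margin clipping* as multiplication of $\nabla\ell$ by

$$\min\Big\{1,\ \frac{C}{\sqrt2\,(1-\pi_y)\|a\|}\Big\}.$$

Since $1\le\|q-e_y\|\le\sqrt2$, the result has norm at most $C$, and the factor is within $\sqrt2$ of the standard one. For $K=2$ the two rules coincide.

**Proposition 4.1.** *For all adjacent datasets,*

$$D_\alpha\le\frac{\alpha\mu^2}{2}\min\Big\{1,\frac{8\bar T}{T}\Big\},$$

*where*

1. *$\bar T=\eta^{-1}\min\{1/\lambda,\ nR/C\}$ for margin clipping, and hence for standard clipping when $K=2$;*
2. *$\bar T=n^2\eta^{-1}\min\{1/\lambda,\ R/C\}$ for standard clipping with any $K$.*

The proof, in App. B, combines the change of loss of Song et al. (2021) with a standard shifted coupling. Part 2 uses no property of the loss. We show next that its factor $n^2$ is essentially necessary for softmax regression.

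## 5 Three Classes: Clipping Lets the Weights Remember

### 5.1 Clipping couples the logits in one direction

When an example is clipped, its contribution is

$$
C\,\varphi_y(Wa)\frac{a^\top}{\|a\|},\qquad
\varphi_y(z)=\frac{q-e_y}{\sqrt{1+\|q\|^2}} .
\tag{3}
$$

This vector does not depend on $z_y$. Yet its $y$-th component, $-1/\sqrt{1+\|q\|^2}$, depends on the other logits as soon as there are two wrong classes. Examples with label $y$ can therefore exert a state-dependent force on the weights of class $y$ without damping those weights.

A gradient field cannot do this, because its Jacobian is symmetric. Margin clipping removes the effect by making the denominator constant.

### 5.2 Composition is tight

**Theorem 5.1 (Informal).** *Fix $K\ge3$, $C<\sqrt{1-1/K}$ and $\epsilon>0$. For large $n$, in dimension $O(\log n)$, and for every non-degenerate initialization of norm at most $1/2$, there are adjacent datasets such that*

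$$D_\alpha=(1-o(1))\frac{\alpha\mu^2}{2}\qquad\text{for every fixed }\alpha\ge1,$$

*whenever $T\le n^{2-\epsilon}$, $\lambda\le n^{-\epsilon}$ and $\mu\ge\epsilon$. For fixed $\mu$, the optimal testing errors converge to those between $\mathcal N(\pm\mu/2,1)$.*

The condition on $C$ says that an example with a unit feature vector is clipped at $W=0$.

*Proof sketch.* The differing example pushes one coordinate $w$ by $\pm C/n$. The common examples make a pair of weights $z_0\in\mathbb C$ rotate at a speed proportional to $w$. The total angle $\theta$ then records the sum of the signal and the noise received by $w$.

Further pairs are held near $z_j^2=z_{j-1}$, so $z_j$ has angle close to $\theta/2^j$. With $O(\log n)$ pairs, the final weights determine $\theta$, including the number of full turns.

The signal has size $1/n$, so approximating these dynamics to constant accuracy is not enough. We approximate, to accuracy $o(1/n)$, a field with exact rotation and reflection symmetries. Rotation symmetry leaves no restoring force on $\theta$, even with weight decay. Reflection symmetry centers the accumulated nonlinear error. A contraction estimate shows that this error is small compared with the noise. ∎

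For example, take $\eta=R=1$, $\lambda=n^{-0.01}$ and $T=\lfloor n^{3/2}\rfloor$, and choose $\sigma$ so that $\mu=10$. With two classes, the KL divergence is $O(n^{-1.49})$ for all adjacent datasets. With three classes it can tend to $50$, and the differing example is identified with error below $10^{-6}$.

## 6 Discussion

The known privacy plateaus do not extend to standard clipping, even for one of the simplest multi-output convex models. At constant radius and step size, convexity does not improve the exponent of the burn-in time over that of arbitrary losses.

For softmax regression the repair is cheap: margin clipping has the same sensitivity and needs only the predicted probability of the label and the feature norm. The two rules rescale each gradient by nearly the same factor, yet their worst-case privacy losses differ polynomially in $n$.

# Appendix

## A Notation

In Apps. C and D, we fix $K\ge3$, $C<\sqrt{1-1/K}$ and $\epsilon\in(0,1)$, and take $n$ sufficiently large. Constants, including $c>0$, depend only on $K,C,\epsilon$. The notation $\tilde O$ also hides a fixed power of $\log n$.

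- $L=\log n$, $k=\lceil2\log_2n\rceil$, $N=k+2$ and $d=2K+4N$.
- $\delta=n^{-\epsilon/120}$ and $\nu=\delta^{28}$.
- $P=I-\mathbf 1\mathbf 1^\top/K$ and $b_y=Pe_y/\|Pe_y\|$.
- $\Pi_y=P-b_yb_y^\top$ is the projector onto $\{z:\mathbf 1^\top z=0,\ z_y=0\}$. By (3), $\varphi_y(z)=\varphi_y(\Pi_yz)$ and $\varphi_y(0)=-b_y$.
- For $y\in\{1,2\}$, we put $y'=3-y$.

We use three standard facts.

- **Adaptive shifts.** Shifting $j$ independent standard Gaussian vectors by predictable vectors of norm at most $s$ gives Rényi divergence at most $\alpha js^2/2$ (Mironov, 2017).
- **Concentration.** A $\Lambda$-Lipschitz function of a standard Gaussian deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\Lambda^2)}$ (Boucheron et al., 2013).
- **Divergences.** Rényi divergence satisfies data processing and is jointly lower semicontinuous under weak convergence (van Erven and Harremoës, 2014).

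## B Proof of the upper bounds

*Proof of Proposition 4.1.* Let $\phi,\phi'$ be the noiseless, unprojected updates for the two datasets. We first show that

$$\|\phi(W)-\phi'(W')\|\le(1-\eta\lambda)\|W-W'\|+\Delta . \tag{4}$$

In part 2 this holds with $\Delta=2\eta C$, because $\|V\|\le C$.

In part 1, the clipped gradient in the logits is $\psi(s_y)\nabla s_y$, where

$$\psi(s)=\min\{(1+e^{-s})^{-1},\ C/(\sqrt2\|a\|)\}.$$

This is a locally Lipschitz gradient field. Almost everywhere, its Jacobian is either $\operatorname{diag}\pi-\pi\pi^\top$ or $\psi\cdot(\operatorname{diag}q-qq^\top)$. Both lie between $0$ and $I/2$. Hence $\phi$ is $(1-\eta\lambda)$-Lipschitz, and (4) holds with $\Delta=2\eta C/n$.

We now couple the runs, in the manner of Altschuler and Talwar (2022) and Chien and Li (2025). With shared noise, their distance is always at most $D=\min\{2R,\Delta/(\eta\lambda)\}$, and $D\ge\Delta$. If $D=\infty$, the claim is (2). Otherwise let $j=\lceil D/\Delta\rceil\le2D/\Delta$.

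In each of the last $\min\{j,T\}$ steps, shift the second run's noise towards the first run by a vector of length at most $2\Delta$. By (4), we can reduce the distance by $\Delta$, or to zero, at every such step. The last iterates then agree. If $T<j$, this is because the distance starts at zero. Therefore

$$D_\alpha\le\frac{\alpha j(2\Delta)^2}{2\eta^2\sigma^2}\le\frac{4\alpha D\Delta}{\eta^2\sigma^2}=\frac{4\alpha\mu^2\bar T}{T}.$$

Combining this with (2) proves the claim. ∎

## C Construction of the datasets

### C.1 The counter

For $x=(w,z_0,\dots,z_k)\in\mathbb C^N$, define

$$
\begin{aligned}
F_w&=w,\\
F_0&=(|z_0|^2-1)z_0-iL(\operatorname{Re}w)z_0,\\
F_j&=\bar z_j(z_j^2-z_{j-1})-i2^{-j}L(\operatorname{Re}w)z_j\qquad(1\le j\le k).
\end{aligned}
\tag{5}
$$

Each component is a real polynomial map of degree at most three in at most three complex coordinates. The field vanishes at $0$ and at $m^*=(0,1,\dots,1)$. It commutes with the rotations and the reflection

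$$
\mathsf R_\theta:(w,(z_j))\mapsto(w,(e^{i\theta/2^j}z_j)),\qquad
\mathsf S:(w,(z_j))\mapsto(-w,(\bar z_j)).
$$

We call a field with this property *symmetric*.

### C.2 Coordinates

Split the columns of $W$ into $K$ *bias* columns, $K$ *spare* columns, and $N$ pairs of columns of each *color* $y\in\{1,2\}$. Each pair represents the real and imaginary parts of one coordinate of $\mathbb C^N$.

Write each column of color $y$ as $(x/L)b_y$ plus a vector in the range of $\Pi_y$. The scalars $x$ form a vector $x^{(y)}\in\mathbb C^N$. Let $p$ collect the remaining parts of these columns, together with the displacements of the first $2K$ columns from their initial values.

The map $W\mapsto(x^{(1)},x^{(2)},p)$ is an affine bijection. Its linear part and the inverse have norm $\tilde O(1)$, and we use the linear part to express vector fields in coordinates. The maps $\mathsf R_\theta$ and $\mathsf S$ act orthogonally on $\mathcal W$ by acting on the column pairs of both colors.

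Fix $r\in(0,\epsilon/2)$ so small that $(a,y)$ is clipped whenever $\|a\|\ge1-2r$ and $\|Wa\|\le2r$. This is possible by the assumption on $C$.

Suppose that $\|W_0\|\le1/2$ and $W_0W_0^\top\succeq\epsilon^2P$. We may assume that the bias columns of $W_0$ equal $rP$, and that initially $x^{(1)}=x^{(2)}=m^*$ and $p=0$. To see this, choose the spare columns as the square root of

$$W_0W_0^\top-r^2P-(k+1)L^{-2}(b_1b_1^\top+b_2b_2^\top)\succeq0 .$$

The resulting matrix has the same row Gram matrix as $W_0$. The two therefore differ by an orthogonal change of features, under which (1) is invariant.

We work in the region

$$\mathcal D=\{\|x^{(1)}\|,\|x^{(2)}\|\le2\sqrt N,\ \ \|p\|\le\delta^{15}\},$$

on which $\|W\|<1$. We write $[j]$ for a smooth function on $\mathcal D$ whose value and $x$-derivatives are $\tilde O(\delta^j)$ and whose $p$-derivative is $\tilde O(\delta^{j-15})$. Only first derivatives are involved.

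### C.3 One block of examples

A block has a label $y\in\{1,2\}$ and uses $K+8$ features: the $K$ bias features, two *output* features and six *input* features. Write $a=(a_{\rm b},a_{\rm o},a_{\rm i})$ accordingly, and let

$$\mathcal A=\{a:\ 1-2r\le\|a_{\rm b}\|\le1-r,\ \ \|(a_{\rm o},a_{\rm i})\|\le r\}.$$

For a $K\times(K+8)$ matrix $Y=(Y_{\rm b},Y_{\rm o},Y_{\rm i})$ with centered columns, define

$$U_a(Y)=\varphi_y(rPa_{\rm b}+Ya)\,a^\top,\qquad U(Y)=\mathbb E_{a\sim\operatorname{Unif}(\mathcal A)}U_a(Y).$$

Let $v$ be the multiple of $e_{y'}-e_3$ with $\langle v,b_{y'}\rangle=1$. Let $f$ be the multiple of $e_{y'}-(e_3+e_y)/2$ with $\langle f,b_y\rangle=1$. Note that $\Pi_yv=v$. Set $M=\lceil15/\epsilon\rceil$.

**Lemma C.1.** *There is $c_1>0$ with the following property. For every polynomial $\Phi:\mathbb R^{K+8}\to\mathbb R$ of degree at most four, with coefficients bounded by $c_1$, there are $O(1)$ points $a_l\in\mathcal A$ and weights $\omega_l\ge0$ with $\sum_l\omega_l\le2$ such that, for $\|\Pi_yY\|\le1$,*

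$$\sum_l\omega_lU_{a_l}(Y)=U(Y)+f\,\nabla\Phi(Y^\top v)^\top+O(\|\Pi_yY\|^{M+1}).$$

*Proof.* Let $J(a)$ be the Taylor polynomial of $U_a$ of degree $M$ at $Y=0$. Let $\mathcal J$ be the span of $\{J(a):a\in\mathcal A\}$. We first show that $J_\Phi:=f\,\nabla\Phi(Y^\top v)^\top$ belongs to $\mathcal J$.

Take a linear functional $\Lambda$ that vanishes on $\mathcal J$. The function $a\mapsto\Lambda J(a)$ is real analytic on $\mathbb R^{K+8}$ and vanishes on an open set. It therefore vanishes everywhere.

The vector $\varphi_y(z)$ is an analytic function of the ratios $\rho_j=e^{z_j-z_3}$, $j\notin\{y,3\}$, near zero. At zero it equals $(e_3-e_y)/\sqrt2$. Its derivative there with respect to $\rho_{y'}$ is

$$\tfrac1{\sqrt2}\big(e_{y'}-\tfrac12(e_3+e_y)\big),$$

a nonzero multiple of $f$.

Fix $a$ and let $a^\circ=((2e_3+e_{y'})/r,0,0)$. At the feature vector $a+ta^\circ$,

$$\rho_{y'}=e^{-t}\exp\big\langle e_{y'}-e_3,\ rPa_{\rm b}+Y(a+ta^\circ)\big\rangle .$$

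The other ratios have the same form with prefactor $e^{-2t}$. Each derivative in $Y$ contributes a factor that is affine in $t$. Hence, as $t\to\infty$,

$$0=\Lambda J(a+ta^\circ)=Q_0(t)+e^{-t}Q_1(t)+O(t^{M+1}e^{-2t})$$

for polynomials $Q_0,Q_1$. This forces $Q_0=0$, and then $Q_1=0$.

The identity $Q_1(0)=0$ says that $\Lambda$ annihilates the Taylor polynomial of $\exp\langle e_{y'}-e_3,Ya\rangle\,fa^\top$. This holds for every $a$, so scaling $a$ separates the degrees. Thus $\Lambda$ annihilates $\langle v,Ya\rangle^jfa^\top$ for all $a$ and $j\le M$. Powers of linear forms span all polynomials, so $\Lambda J_\Phi=0$. This proves $J_\Phi\in\mathcal J$.

Next we make the weights nonnegative. The Gram operator $\Gamma=\mathbb E[J(a)\otimes J(a)]$ is invertible on $\mathcal J$. The function $\psi(a)=\langle\Gamma^{-1}J_\Phi,J(a)\rangle$ satisfies $\mathbb E[\psi(a)J(a)]=J_\Phi$. If $c_1$ is small, then $|\psi|\le1$ on $\mathcal A$.

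So $(1+\psi)\operatorname{Unif}(\mathcal A)$ is a nonnegative measure of mass at most two with the required Taylor polynomial. Carathéodory's theorem replaces it by $O(1)$ atoms with the same mass and Taylor polynomial. All fields involved depend only on $\Pi_yY$, and Taylor's theorem finishes the proof. ∎

**Lemma C.2.** *We have $U(YO)=U(Y)O$ for every orthogonal $O$ acting on the last eight columns. There is a constant $h_0>0$ such that the linear parts of $U_{\rm o}$ and $U_{\rm i}$ at zero are $h_0\Pi_yY_{\rm o}$ and $h_0\Pi_yY_{\rm i}$.*

*Proof.* The first claim follows from the invariance of $\mathcal A$. By the same invariance, the two linear parts are $HY_{\rm o}$ and $HY_{\rm i}$, where $H$ is a positive multiple of $\mathbb E\,D\varphi_y(rPa_{\rm b})$.

The matrix $H$ annihilates $\mathbf 1$ and $e_y$, and commutes with permutations of the wrong classes. Swapping wrong classes $j$ and $l$ negates $H(e_j-e_l)$, so this vector is a multiple of $e_j-e_l$. The multiple is the same for all pairs. Hence $H=h_0\Pi_y$.

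Finally,

$$\operatorname{tr}D\varphi_y=\frac{\operatorname{tr}\nabla^2s_y-\varphi_y^\top\nabla^2s_y\,\varphi_y}{\|\nabla s_y\|}>0 .$$

Indeed, $\nabla^2s_y$ is positive semidefinite, nonzero for $K\ge3$, and annihilates $e_y$, while the unit vector $\varphi_y$ has a nonzero $y$-th component. Thus $h_0>0$. ∎

### C.4 Assembling the blocks

Let $e_*$ be the feature of color 1 that represents $\operatorname{Re}w$, and put $E=b_1e_*^\top$.

**Proposition C.3.** *There are adjacent datasets of size $n$, with clipped fields $V^\pm$, such that the following holds for every $\lambda\le n^{-\epsilon}$. There is a smooth symmetric field $V^\circ$ on $\mathcal D$ with*

$$V^\pm(W)+\lambda W=V^\circ(W)\mp\frac CnE+\tilde O(\delta^8/n). \tag{6}$$

*Its components are*

$$
\begin{aligned}
V^\circ_{x^{(1)}}&=\gamma L^{-2}(x^{(1)}-x^{(2)})+(1+L^{-2})\nu F(x^{(2)})+[30],\\
V^\circ_{x^{(2)}}&=\gamma(x^{(2)}-x^{(1)})+[30],\\
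V^\circ_p&=A_pp+[16],
\end{aligned}
\tag{7}
$$

*where $\gamma=\Theta(\delta^{16}/N)$ and $\|I-\eta A_p\|\le1-c\eta/N$ for all $\eta\in(0,1]$.*

*Proof.* We first build a weighted dataset, and round the weights at the end.

**Layout.** For each $y\in\{1,2\}$, create one block for every choice of an output pair of color $y$ and three input pairs of color $y'$. There are $B=N\binom N3$ blocks per label. Each pair is an output of $B/N$ blocks and an input of $3B/N$ blocks.

Let $\kappa_1=\delta^8$ and $\kappa_2=\delta^8/L$, and let $\beta\le1/32$ be a small constant. An atom $(a_l,\omega_l)$ from Lemma C.1 becomes an example with label $y$ and features $\hat a=(a_{\rm b},a_{\rm o},\kappa_ya_{\rm i})$, placed in the block's coordinates. We give it weight $\beta\omega_l\|\hat a\|/B$.

These examples are clipped throughout $\mathcal D$, since $\|\hat a\|\ge1-2r$ and $\|W\hat a\|\le r+o(1)$. By (3), a block contributes

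$$\frac{\beta C}{B}\sum_l\omega_lU_{a_l}(Y),\qquad Y=(W_{\rm b}-rP,\ W_{\rm o},\ \kappa_yW_{\rm i}),$$

with its input columns multiplied by $\kappa_y$. On $\mathcal D$,

$$\|\Pi_yY_{\rm b}\|,\ \|\Pi_yY_{\rm o}\|\le\delta^{15},\qquad\|\Pi_yY_{\rm i}\|\le\delta^8 .$$

The remainders from Lemma C.1 therefore sum to $O(\delta^{8(M+1)})=O(\delta^8/n)$. We omit them from $V^\circ$.

**The terms $U$.** These are symmetric by Lemma C.2. That lemma also gives three parity rules:

- $U_{\rm o}$ is odd in $Y_{\rm o}$ and even in $Y_{\rm i}$.
- $U_{\rm i}$ is odd in $Y_{\rm i}$ and even in $Y_{\rm o}$.
- $U_{\rm b}$ is even in both.

Expand to degree three in $\Pi_yY$. The largest nonlinear monomials have the types $Y_{\rm o}Y_{\rm b}$ and $Y_{\rm o}Y_{\rm i}^2$ in $U_{\rm o}$, the types $Y_{\rm i}Y_{\rm b}$ and $Y_{\rm i}^3$ in $U_{\rm i}$, and the type $Y_{\rm i}^2$ in $U_{\rm b}$. The Taylor remainder is $[32]$. Hence

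$$
\begin{aligned}
U_{\rm o}&=h_0\Pi_yW_{\rm o}+[30],\\
\kappa_yU_{\rm i}&=h_0\kappa_y^2\Pi_yW_{\rm i}+[30],\\
U_{\rm b}&=U_{\rm b}(0)+(\text{linear in }Y_{\rm b})+[16].
\end{aligned}
$$

Put $s=\beta Ch_0/N$ and sum over blocks. The output terms damp the $p$-parts of the colored columns at rate $s$. The input terms contribute $\gamma L^{-2}x^{(1)}$ to the first line of (7) and $\gamma x^{(2)}$ to the second, where

$$\gamma=3s\delta^{16}\langle b_2,\Pi_1b_2\rangle=3s\delta^{16}\big(1-(K-1)^{-2}\big).$$

The other contributions to the colored columns are $[30]$ in the first two lines and $[16]$ in the third.

**The polynomial terms.** Define

$$H^{(1)}(x)=-\gamma L^{-2}x+(1+L^{-2})\nu F(x),\qquad H^{(2)}(x)=-\gamma x .$$

For each label $y$ and output coordinate $j$, choose one block whose inputs contain the variables of $H^{(y)}_j$. In that block take

$$\Phi(u)=\frac{B}{\beta CL}\big\langle u_{\rm o},\,H^{(y)}_j(Lu_{\rm i}/\kappa_y)\big\rangle ,$$

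using the real inner product on $\mathbb C$. In the other blocks take $\Phi=0$. The coefficients are $\tilde O(\delta^{16-8}+\delta^{28-24})=o(1)$, so Lemma C.1 applies.

For label $y$, these terms sum to $f\,\nabla\Phi_y(W^\top v)^\top$, where

$$\Phi_y(u)=L^{-1}\big\langle u^{(y)},H^{(y)}(Lu^{(y')})\big\rangle$$

and $u^{(y)}$ denotes the entries of color $y$. The function $\Phi_y$ is invariant under $\mathsf R_\theta$ and $\mathsf S$, so this field is symmetric.

At $u=W^\top v$ we have $u^{(y)}=[15]$ and $Lu^{(y')}=x^{(y')}+[15]$. The coefficients of $H^{(y)}$ are $\tilde O(\delta^{16})$. The field therefore contributes $H^{(y)}(x^{(y')})+[31]$ to the $x^{(y)}$-component, $[31]$ to the $x^{(y')}$-component, and $[16]$ to the $p$-component. This proves the first two lines of (7).

**The bias and spare columns.** For each of these $2K$ columns $j$, put weight $1/(8K)$ on the feature vector $(C/2)e_j$. Split this weight among the labels according to a distribution $\pi^{(j)}$. These examples are never clipped. They contribute

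$$\frac{C}{16K}\big(\operatorname{softmax}(CWe_j/2)-\pi^{(j)}\big)$$

to column $j$ and nothing to the other columns, so their field is symmetric.

The constant terms of the blocks sum to $O(\beta)$. For small $\beta$, we can choose $\pi^{(j)}$ to cancel them at $p=0$. The Jacobian of the last display is a symmetric matrix with eigenvalues in $[c,1/2]$ on $\mathbf 1^\perp$. For small $\beta$ it dominates the $O(\beta)$ linear terms of the blocks. Together with the damping rate $s$, this proves the third line of (7) and the bound on $A_p$.

Finally, include $\lambda W$ in $V^\circ$. It is symmetric, and it is absorbed in the error terms because $\lambda\le\delta^{120}$.

**Rounding.** There are $\tilde O(1)$ distinct examples, of total weight at most $3/8$. Replace each weight $\omega$ by $\lfloor n\omega\rfloor$ copies. Every one of their clipped gradients varies by $O(\delta^8)$ over $\mathcal D$. The rounding error in the field is therefore $G/n+\tilde O(\delta^8/n)$, for a constant matrix $G\in\mathcal W$ of norm $\tilde O(1)$.

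To cancel it, let $n_0=\lfloor n/(2K)\rfloor$. For every label $y$, add $n_0$ copies of $(G^\top e_y/n_0,\ y)$. These examples are unclipped, and their gradients sum to

$$\sum_y(\mathbf 1/K-e_y)e_y^\top G+\tilde O(1/n)=-G+\tilde O(1/n).$$

Pad the dataset to size $n-1$ with zero feature vectors.

The last example is $(\pm e_*,1)$. It is clipped, with gradient $\mp CE+O(\delta^{15})$. This proves (6). ∎

## D Tightness of composition

**Theorem D.1 (Formal version of Theorem 5.1).** *Fix $K\ge3$, $C\in(0,\sqrt{1-1/K})$ and $\epsilon\in(0,1)$. Let $n$ be sufficiently large and $d=2K+4\lceil2\log_2n\rceil+8$. Let $W_0\in\mathcal W$ satisfy $\|W_0\|\le1/2$ and $W_0W_0^\top\succeq\epsilon^2P$.*

*There are adjacent datasets, indexed by $\pm$, with the following property. For all parameters with*

$$\eta\in(0,1],\qquad R\ge1,\qquad\lambda\le n^{-\epsilon},\qquad T\le n^{2-\epsilon},\qquad\mu\ge\epsilon,$$

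*there is a statistic $\Psi:\mathcal W\to\mathbb R$ such that, under either dataset, some standard normal variable $G$ satisfies*

$$
\mathbb P_\pm\Big(\big|\Psi(W_T)-(G\pm\mu/2)\big|>\frac{\mu}{\sqrt{\log n}}\Big)\le n^{-c\mu^2}.
\tag{8}
$$

*Consequently, for each fixed $\alpha\ge1$, we have $D_\alpha=(1-o(1))\alpha\mu^2/2$ uniformly over these parameters.*

### D.1 The response to small inputs

Define

$$m=\frac{x^{(1)}+L^{-2}x^{(2)}}{1+L^{-2}},$$

and write $m_t=(w_t,z_{0,t},\dots,z_{k,t})$. Given inputs $g_0,\dots,g_{T-1}\in\mathcal W$, consider the deterministic recursion

$$
W_{t+1}=W_t-\eta V^\circ(W_t)+\eta\,\mathsf R_{\theta_t}g_t,\qquad
\theta_{t+1}=\theta_t+\operatorname{Arg}\frac{z_{0,t+1}}{z_{0,t}},\qquad\theta_0=0 .
\tag{9}
$$

Let $\mathcal G$ be the set of input sequences with $\|g_t\|\le\delta^{30}$ for all $t$.

**Lemma D.2.** *For $g\in\mathcal G$ and $T\le n^2$:*

1. *All iterates of (9) lie in $\mathcal D$.*
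2. *The quantity $S=L^{-1}(\operatorname{Re}w_T+\theta_T/L)$ is a function of $W_T$ alone.*
3. *We have*
$$\frac{S}{\eta\sqrt T}=\frac1{\sqrt T}\sum_{t<T}\langle E,g_t\rangle+\mathcal R(g),$$
*where $\mathcal R$ is $O(1/L)$-Lipschitz for the Euclidean norm on sequences, and $\mathcal R(\mathsf Sg)=-\mathcal R(g)$.*

*Proof.* Describe the rotated iterate $\mathsf R_{-\theta_t}W_t$ by

$$\xi=\big(\zeta,\ \delta^{-2}(x^{(1)}-x^{(2)}),\ \delta^{-14}p\big),\qquad\zeta=m-m^* .$$

By the definition of $\theta_t$, the coordinate $\zeta_0$ is real. Initially $\xi=0$. Put $u=g_t/\nu$ and $h=\eta\nu$.

The convex set $\{\|\xi\|\le\delta,\ \|u\|\le\delta^2\}$ corresponds to points of $\mathcal D$. Call a function on this set *negligible* if its value is $\tilde O(\delta^2)$ and its derivative is $\tilde O(\delta)$. We write $\mathrm{ng}$ for any such function. In particular, $\delta^{2-j}[j]$ is negligible.

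Since $V^\circ$ is symmetric, one step consists of an update with input $g_t$, followed by a rotation through $-\Delta$, where $\Delta=\theta_{t+1}-\theta_t$.

**The update.** The terms in $\gamma$ cancel in $m$, so (7) gives $V^\circ_m=\nu F(x^{(2)})+[30]$. Linearizing (5) at $m^*$ gives

$$F(x^{(2)})=A\zeta-L(\operatorname{Re}\zeta_w)\tau+\mathrm{ng},$$

where $\tau=(0,i,i/2,\dots,i/2^k)$ and

$$(A\zeta)_w=\zeta_w,\qquad(A\zeta)_0=2\zeta_0,\qquad(A\zeta)_j=2\zeta_j-\zeta_{j-1}.$$

Let $\hat u$ be the $m$-component of $u$. Before the rotation, the new value of $m$ is

$$m'=m+h\big(-A\zeta+L(\operatorname{Re}\zeta_w)\tau+\hat u+\mathrm{ng}\big). \tag{10}$$

**The rotation.** Since $\zeta_0$ is real, taking the argument of the $z_0$-coordinate of (10) gives

$$\Delta=h\big(L\operatorname{Re}\zeta_w+\operatorname{Im}\hat u_0+\mathrm{ng}\big). \tag{11}$$

Thus $\Delta/h$ has size $\tilde O(\delta)$ and derivative $\tilde O(1)$. It follows that

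$$\mathsf R_{-\Delta}m'=m'-\Delta\tau+h\cdot\mathrm{ng}.$$

For the same reason, the rotation changes the other two parts of $\xi$ by $h\cdot\mathrm{ng}$.

Put $\gamma'=(1+L^{-2})\gamma$, and note that $\nu/(\gamma'\delta^2)=\tilde O(\delta^{10})$. By (7), (10) and (11), the three parts of $\xi=(\zeta,\xi',\xi'')$ evolve as

$$
\begin{aligned}
\zeta&\mapsto(I-hA)\zeta+h\,(\hat u-\tau\operatorname{Im}\hat u_0+\mathrm{ng}),\\
\xi'&\mapsto(1-\eta\gamma')\xi'+\eta\gamma'\cdot\mathrm{ng},\\
\xi''&\mapsto(I-\eta A_p)\xi''+\eta\cdot\mathrm{ng}.
\end{aligned}
\tag{12}
$$

**Stability.** We have $\|I-hA\|\le1-h$, because on the $z$-coordinates $A$ is $2I$ minus a shift. In each line of (12), the state is therefore a convolution of the forcing terms with a kernel of $\ell_1$ norm $\tilde O(1)$. This bound is uniform in $\eta$ and $T$.

Induction on $t$ gives $\|\xi_t\|=\tilde O(\delta^2)\le\delta$, which proves part 1.

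For two input sequences $u,\tilde u$, Young's convolution inequality gives

$$\|\xi-\tilde\xi\|_{\ell_2}\le\tilde O(1)\|u-\tilde u\|_{\ell_2}+\tilde O(\delta)\|\xi-\tilde\xi\|_{\ell_2}.$$

Absorbing the last term, we get

$$\|\xi-\tilde\xi\|_{\ell_2}\le\tilde O(1)\|u-\tilde u\|_{\ell_2}. \tag{13}$$

**Reading the counter.** We have $|\theta_T|\le T\le2^k$ and $z_{j,T}=e^{i\theta_T/2^j}(1+\zeta_j)$, with $|\zeta_j|\le\delta$ and $\zeta_0$ real.

Suppose that two different angles are consistent with the same $W_T$. The coordinate $z_0$ shows that they differ by $2\pi l$, for an integer $l$ with $0<|l|<2^k$. Write $l$ as $2^{j-1}$ times an odd number, where $1\le j\le k$. The two values of $e^{i\theta/2^j}$ are then opposite, so they cannot both be within $\delta$ of $z_{j,T}$. This proves part 2.

**The stored sum.** Add the real part of the $w$-coordinate of (10) to $1/L$ times (11). The terms in $\operatorname{Re}\zeta_w$ cancel:

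$$\operatorname{Re}(w_{t+1}-w_t)+\Delta/L=h\big(\operatorname{Re}\hat u_w+L^{-1}\operatorname{Im}\hat u_0+\mathrm{ng}\big).$$

By the definitions of $x^{(y)}$ and $m$,

$$L^{-1}\big(\operatorname{Re}\hat u_w+L^{-1}\operatorname{Im}\hat u_0\big)=\langle E',u\rangle$$

for a fixed matrix $E'$ with $\|E'-E\|=O(1/L)$. Summing over $t$ gives

$$\frac S{\eta\sqrt T}=\frac1{\sqrt T}\sum_t\langle E',g_t\rangle+\frac\nu{\sqrt T}\sum_t\mathrm{ng}(\xi_t,u_t).$$

By Cauchy–Schwarz and (13), the last term is $\tilde O(\delta)$-Lipschitz in $g$. Hence $\mathcal R$ is $O(1/L)$-Lipschitz.

Finally, $\mathsf S$ fixes $W_0$, commutes with $V^\circ$, and satisfies $\mathsf S\mathsf R_\theta=\mathsf R_{-\theta}\mathsf S$. Reflecting all inputs therefore negates $w_T$, $\theta_T$ and each $\langle E,g_t\rangle$. So it negates $\mathcal R$. ∎

### D.2 Proof of Theorem D.1

Use the datasets of Proposition C.3. They do not depend on $\eta,\sigma,\lambda,R$ or $T$. Let $\Psi=S/(\eta\sigma\sqrt T)$, and set it to zero where the counter cannot be read.

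**Reduction to (9).** Let $\mathcal E$ be the event that $\sigma\|Z_t\|\le\delta^{30}/2$ for all $t<T$. Since $T\le n^{2-\epsilon}$,

$$\frac{\delta^{30}}{2\sigma}\ge\frac{\mu n^{\epsilon/4}}4 .$$

The dimension is $O(\log n)$ and $\mu\ge\epsilon$. Concentration and a union bound give $\mathbb P(\mathcal E^c)\le\exp(-\mu^2n^{\epsilon/4})$.

Define $\theta_t$ as in (9) until the noise bound first fails, and keep it constant afterwards. It depends only on earlier noise. Hence the matrices $\tilde Z_t=\mathsf R_{-\theta_t}Z_t$ are independent standard Gaussians.

Rotations fix $E$. On $\mathcal E$, induction using (6) and part 1 of Lemma D.2 shows that the projection is never active and that (1) coincides with (9). The inputs are

$$g_t=\sigma\tilde Z_t+r_t,\qquad r_t=\pm\frac CnE+\tilde O(\delta^8/n),$$

and they lie in $\mathcal G$. The $r_t$ may depend on the past, but their bounds hold pathwise. In particular, $\|(r_t)\|_{\ell_2}\le\sigma\mu$.

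**Proof of (8).** Let $G=T^{-1/2}\sum_t\langle E,\tilde Z_t\rangle$, a standard normal variable. By part 3 of Lemma D.2, on $\mathcal E$,

$$\Psi(W_T)=G\pm\frac\mu2+\frac{\mathcal R(\sigma\tilde Z)}\sigma+O(\mu/L).$$

Extend $\mathcal R$ to all sequences by first projecting onto the convex set $\mathcal G$. This preserves its Lipschitz constant and its oddness under $\mathsf S$. The Gaussian law is invariant under $\mathsf S$, so $\mathcal R(\sigma\tilde Z)/\sigma$ has mean zero.

By concentration, its absolute value exceeds $\mu/(2\sqrt L)$ with probability at most $2e^{-c\mu^2L}$. Adding $\mathbb P(\mathcal E^c)$ and decreasing $c$ proves (8).

**The divergences.** The upper bound is (2). For the lower bound, take any sequence of admissible parameters with $n\to\infty$. By passing to a subsequence, we may assume that $\mu$ converges in $[\epsilon,\infty]$.

If the limit $\mu_\infty$ is finite, (8) shows that $\Psi(W_T)$ converges weakly to $\mathcal N(\pm\mu_\infty/2,1)$. Data processing and lower semicontinuity give $\liminf D_\alpha\ge\alpha\mu_\infty^2/2$. Thresholding $\Psi$ also attains the Gaussian testing errors in the limit, and composition shows that no test does better.

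If $\mu\to\infty$, then (8) gives, for every fixed $t>0$,

$$\mathbb P_\pm(\Psi\mp\mu/2\ge t\mu)=\exp\big(-(t^2/2+o(1))\mu^2\big).$$

For $\alpha>1$, take the event $\mathcal B=\{\Psi\ge(\alpha-\tfrac12)\mu\}$. Data processing gives

$$D_\alpha\ge\frac{\alpha\log\mathbb P_+(\mathcal B)-(\alpha-1)\log\mathbb P_-(\mathcal B)}{\alpha-1}=\Big(\frac\alpha2-o(1)\Big)\mu^2 .$$

For $\alpha=1$, take $\mathcal B=\{\Psi\ge(\tfrac12-t)\mu\}$ with $t\in(0,1)$. Then $\mathbb P_+(\mathcal B)\to1$, and

$$D_1\ge\mathbb P_+(\mathcal B)\log\frac1{\mathbb P_-(\mathcal B)}-\log2=\Big(\frac{(1-t)^2}2-o(1)\Big)\mu^2 .$$

Letting $t\to0$ completes the proof. ∎

## E Limitations

- The lower bound is worst-case and asymptotic, and the proof requires very large $n$. It limits what a privacy accountant can certify. It does not show that natural datasets leak this much.
- We treat full-batch updates. Sampling noise need not respect the two symmetries, so the exact mini-batch privacy loss requires a further argument.
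- The datasets depend on the public initialization, which must be non-degenerate. A suitably scaled Gaussian initialization qualifies with high probability, but $W_0=0$ is not covered.
- Weight decay may be as large as $n^{-\epsilon}$ for any fixed $\epsilon>0$. We do not determine the worst case for weight decay that is constant in $n$.
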